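# Recovering the formula that an energy function describes with subquadratically many comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Every energy function describes a propositional Well Formed Formula (WFF). We ask how many comparisons of the form "which of these two states has lower energy?" are needed to identify its models. The network's connections are known, its $d$ weights are unknown, and a state sets all units, including the hidden ones.

For arbitrary real weights and any order, we show that $\tilde O(d^{9/5})$ comparisons identify all global minima with probability at least $1-1/d$. The bound counts comparisons, not running time. It holds for linear optimization over every subset of $\{0,1\}^d$, where the previous general bound was $\tilde O(d^2)$.

For integer weights bounded by a known $W$, a deterministic algorithm uses $O(d\log^2 d\,\log(dW))$ comparisons and runs in polynomial time with a satisfiability oracle. For polynomially bounded $W\ge d$, this count is optimal among deterministic algorithms up to logarithmic factors, for every network.

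## 1. Introduction

Symmetric connectionist networks search for minima of an energy function [2]. Pinkas [1] proved that these minima express exactly the satisfiable propositional formulas. His translation from formulas to networks has linear size. His reverse translation evaluates an energy function on every assignment.

The formula depends only on how the energy orders the states. That order is also the information used by hill climbing, and it may be available when the weights are not. We therefore study the reverse translation when only comparisons between states are allowed. Comparisons do not determine the weights, and they do not say whether a difference is large or negligible.

The closest work is by Cohen-Addad et al. [3], who minimize an unknown linear function over a known set $V\subseteq\{0,1\}^d$ by comparing points of $V$. Building on the inference dimension of Kane, Lovett, Moran and Zhang [4], [5], they obtain $O(d\log^2d\,\log|V|)$ comparisons for real weights. For integer weights bounded by $W$ they obtain $O(dW\log(dW))$. The point location method of [6], which allows arbitrary linear tests, also has the factor $\log|V|$. This factor can be as large as $d$. It is proportional to $d$ for the linear-size networks of [1].

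Our results remove it:

1. With weights of bounded precision, almost linearly many comparisons suffice. The dependence on $W$ becomes logarithmic (Theorem 3.1).
2. With unrestricted real weights, $\tilde O(d^{9/5})$ comparisons suffice for a randomized algorithm with small error probability (Theorem 4.1). For a network of $n$ units, this improves the bound $\tilde O(dn)$ of [3] when $n$ is polynomially larger than $d^{4/5}$.
3. Both algorithms order *all* states by their energy above the minimum, correctly up to a factor of two.

Section 2 sets up the problem. Section 3 gives a procedure that halves the error of an approximate order. Section 4 shows how to accomplish many such halvings at almost the price of one. The longer proofs are in the appendix.

## 2. Energy functions and comparisons

### 2.1. Networks as sets of vectors

An energy function is a sum of $d$ distinct nonconstant products of binary variables, with weights $w\in\mathbb R^d$, plus a constant. Associate with each state the vector of values of these products, and let $V\subseteq\{0,1\}^d$ be the set of such vectors. The energy is then a linear function on $V$, up to the constant. The models of the WFF it *describes* are the minimizing states, projected on the visible variables.

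**EXAMPLE 2.1** The function $1-AB+B-C$ describes $(A\vee\neg B)\wedge C$. Its vectors are $(AB,B,C)$, and $w=(-1,1,-1)$.

Our upper bounds on comparisons allow $V$ to be any nonempty subset of $\{0,1\}^d$. In proving them we assume that $d$ exceeds an absolute constant, adding zero coordinates if necessary. Logarithms are to base two, and $\tilde O$ hides powers of $\log d$.

**DEFINITION 2.1 HEIGHTS AND COMPARISONS**

The *height* of $x$ is $h(x)=w\cdot x-\min_{y\in V}w\cdot y$. For $U\subseteq V$, put $U_{\le\lambda}=\{x\in U:h(x)\le\lambda\}$. A *comparison* of $x,y\in V$ returns the sign of $h(x)-h(y)$. A *halving sequence* is a sequence of positive heights, each at most half the preceding one.

**DEFINITION 2.2 ACCURATE ORDERS**

An *order* is a total preorder, and a *prefix* is a set $\{x:x\preceq y\}$. An order is *$(\alpha,r)$-accurate* if
$$x\preceq y\quad\Longrightarrow\quad h(x)\le\max\{\alpha h(y),r\}.$$

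The error $r$ may always be rounded down to the largest height not exceeding it. In a $(2,0)$-accurate order, the minimizers form a prefix. Binary search among the order's classes, comparing a representative with a point of the first class, finds that prefix.

### 2.2. Ladders

**DEFINITION 2.3 LADDERS AND RANK**

Write $Z(e_1,\ldots,e_k)=\{\sum_i\alpha_ie_i:|\alpha_i|\le1\}$. A *ladder* in $U$ is a sequence of differences $e_i=x_i-y_i$, with *endpoints* $x_i,y_i\in U$, such that
$$32e_i\notin Z(e_1,\ldots,e_{i-1})\quad\text{for every }i.$$
The *rank* $\operatorname{rk}U$ is the greatest length of a ladder in $U$.

Rank is monotone under inclusion, and a subsequence of a ladder is a ladder. Part (a) below adapts the counting argument of [4], [5]. Part (c) is a relative of Goemans' bound on geometrically decreasing subset sums [7].

**LEMMA 2.1 RANK IS SMALL, AND IT BOUNDS THE NUMBER OF SCALES.**

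(a) $\operatorname{rk}V\le D$, where $D=\lceil C_0d\log d\rceil$ for an absolute constant $C_0\ge1$.

(b) If $U$ contains a minimizer, $R=\max_Uh>0$ and $A\subseteq U_{\le R/D}$, then $\operatorname{rk}A<\operatorname{rk}U$.

(c) If $U$ contains a minimizer, a halving sequence of heights attained in $U$, all at least $\lambda\ge0$, has at most $(\operatorname{rk}U-\operatorname{rk}U_{\le\lambda}+1)\lceil\log D\rceil$ terms.

Proof: (a) Let $S_i$ be the set of subset sums of $e_1,\ldots,e_i$. No two members of $S_{i-1}$ differ by $32e_i$. Each maximal progression in $S_{i-1}$ with difference $e_i$ therefore has at most 32 members, and gains a member in $S_i$. A ladder of length $k$ thus satisfies $(33/32)^k\le|S_k|\le(k+1)^d$.

(b) For a longest ladder $G$ in $A$, we have $|w\cdot z|\le R$ on $Z(G)$. The difference between a highest point of $U$ and a minimizer extends $G$.

(c) Apply (b) to the sets $U_{\le t}$, where $t$ runs through every $\lceil\log D\rceil$-th term. □

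## 3. Weights of bounded precision

### 3.1. Improving an order

For a list $L$ sorted by height, let $Z(L)$ be the set $Z(\cdot)$ generated by its consecutive differences. Ties in lists and scans are broken lexicographically. Sorting ensures that
$$|w\cdot z|\le\max_Lh\qquad(z\in Z(L)).\tag{1}$$

**Method (a pass):** The input is an order on $U\subseteq V$ and a ladder $G$ in $U$, possibly empty. Start with an empty list $L$ and scan $U$ in the given order. At each point $y$:

- If $32(y-a)\in Z(L)+Z(G)$ for some $a\in L$, set $a(y)$ to the first such $a$.
- Otherwise insert $y$ into $L$ by binary search, and set $a(y)=y$.

Output the order in which $x\preceq' y$ means $h(a(x))\le h(a(y))$. A *full pass* has $U=V$ and $G$ empty.

**LEMMA 3.1 A PASS HALVES THE ERROR.** A pass makes at most $2(\operatorname{rk}U-|G|)+1$ insertions, at a cost of $O(\log d)$ comparisons each. If its input is $(4,r)$-accurate and $\sum_{e\in G}|w\cdot e|\le r$, then its output is $(2,r/2)$-accurate.

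Proof: Assign each consecutive difference of the final list to the endpoint that was inserted later. A point receives at most two differences. Keep one for each point that receives any, and arrange them by insertion time.

When such a point was inserted, the other endpoint was already in $L$. All previously kept differences were then consecutive differences of $L$. By the insertion rule, the kept differences extend the ladder $G$. This proves the first claim.

Put $M(y)=\max\{4h(y),r\}$. When $y$ is scanned, all heights in $L$ are at most $M(y)$. By (1),
$$|h(y)-h(a(y))|\le M(y)/16.$$
Suppose that $x\preceq'y$ and $h(x)>\max\{2h(y),r/2\}$. Then $M(x)=4h(x)$ and $M(y)\le2h(x)$, which gives the contradiction
$$h(x)\le h(y)+\tfrac{6}{16}h(x)<h(x).\qquad\square$$

We will also need to combine orders without knowing which of them is accurate.

**LEMMA 3.2 ORDERS CAN BE MERGED.** From $k\le d$ orders on $V$, $O(kd\log^2d)$ comparisons produce one order that is $(2,r)$-accurate whenever some input is.

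Proof: Make a full pass on each input, and sort the union of the lists as $z_1,z_2,\ldots$. Let $u(y)$ be the least $j$ for which $32(y-z_i)\in Z(L_j)$ for some $i\le j$, where $L_j=(z_1,\ldots,z_j)$. Enlarging a sorted list only enlarges its set $Z$, so $u(y)$ exists. By (1), $h(y)\le\frac{33}{32}h(z_{u(y)})$.

If some input is $(2,r)$-accurate, its list just after scanning $y$ shows that $h(z_{u(y)})\le\max\{2h(y),r\}$. Ordering by $u$ is therefore $(4,2r)$-accurate. Make one more full pass. □

### 3.2. Recovering the WFF

**THEOREM 3.1 ALMOST LINEARLY MANY COMPARISONS SUFFICE FOR EACH SCALE.** Given a bound $s\ge1$ on the length of halving sequences, a deterministic algorithm finds a $(2,0)$-accurate order and the set of all minimizers with $O(sd\log^2d)$ comparisons.

For integer weights bounded by $W\ge1$, one may take $s=\lceil1+\log(dW)\rceil$. For arbitrary real weights, one may take $s=O(d\log^2d)$.

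Proof: Start with the order having one class, which is $(2,\max h)$-accurate. Make $s$ full passes. In the analysis, round the error down to a height after each pass. The positive errors form a halving sequence, so the last error is zero. The final order has at most $2D+1$ classes, and binary search finds the minimizers.

With integer weights, positive heights lie in $[1,dW]$. The general bound on $s$ is Lemma 2.1(c). □

**COROLLARY 3.1 THE RECOVERY REDUCES TO SATISFIABILITY.** For an energy function on $n$ units, this algorithm runs in time polynomial in $n,d,s$ with a satisfiability oracle. It outputs a WFF of polynomial size, with hidden variables, whose visible models are the visible minima of the energy function.

Proof: Given the lists and their insertion times, $a(y)$ is computable in polynomial time, one pass after another. The previous pass locates $y$ in the scan, and the tests involving $Z(L)$ are linear programs. The next point to be inserted can therefore be found by binary search with the oracle.

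The same computation gives a polynomial-size circuit recognizing the minimizing states. Naming its gates with hidden variables, as in [1, Section 4.1], gives the WFF. □

### 3.3. Two limitations

**THEOREM 3.2 EVERY NETWORK NEEDS LINEARLY MANY COMPARISONS.** For any $d$ distinct nonconstant products, a deterministic algorithm needs more than $d/2$ comparisons to find a minimizing state, even for integer weights bounded by $d$.

Proof: Answer "equal" to $k\le d/2$ comparisons. The corresponding linear forms take at most $(d^2+1)^k<(d+1)^d$ joint values on $\{0,\ldots,d\}^d$. They therefore all vanish on a nonzero integer vector $w$ bounded by $d$. Both $w$ and $-w$ agree with the answers. Their energy functions are nonconstant, so they have no common minimizer. □

**EXAMPLE 3.1** Access to hidden units is necessary. For an unknown $a\in\{0,1\}^n$, consider $T\,(2\operatorname{dist}(x,a)-1)$, where the distance is Hamming distance. This is a quadratic gadget of the kind in [1, Lemma 3.1]. Its minimum over the hidden unit $T$ is $-1$ at $a$ and zero elsewhere. Finding $a$ by comparing these minima takes $\Omega(2^n)$ comparisons.

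## 4. Arbitrary real weights

Real weights can produce about $d$ scales, so a full pass for each scale gives a quadratic bound. Passes become cheap once we know a ladder of nearly full length whose endpoints are all low. We will define a potential such that either it falls substantially or such a ladder can be found.

Fix
$$K=\lceil d^{1/5}\rceil,\quad m=\lceil d^{4/5}\rceil,\quad p=d^{-4/5},\quad q=75p\log d,\quad\varepsilon=d^{-2},\quad N=d^3.$$

### 4.1. A slow descent carries little information

For nonempty $U$, let $NU$ be the set of sums of $N$ points of $U$, with repetition allowed. Put
$$\Phi(U)=\operatorname{rk}U+\log|NU|.$$
Both summands are monotone, and $0\le\Phi(U)=O(d\log d)$.

**DEFINITION 4.1 SLOW PAIRS**

Let $h$ be a height function and $\lambda>0$. The pair $(h,\lambda)$ is *slow in $U$* if $B=V_{\le\lambda}$ is contained in $U$ and $\Phi(B)>\Phi(U)-K$. For such a pair, write
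$$\Lambda=d^{14}\lambda,\qquad H=h+\Lambda.$$
Say that $x$ is *clearly above* $y$ if $H(x)>(1+\varepsilon)H(y)$.

**LEMMA 4.1 SLOW PAIRS HAVE SHORT LABELS.** The pairs that are slow in $U$ can be given $d^{O(K)}$ labels with the following property. If $x,y\in U$ and $x$ is clearly above $y$ for one pair, then $h(x)>h(y)$ for every pair with the same label.

Proof: In Appendix A.1. □

### 4.2. Forecasts and surprises

Once no informative comparison remains, one order approximately predicts the heights. Individual points may still fall far below their predicted positions.

**DEFINITION 4.2 FORECASTS**

A *forecast* on $U$ consists of a fixed map $c:U\to\{1,\ldots,d^6\}$ and a random pair $(H,g)$ on a finite probability space. Here $H$ is affine and positive on $U$, and $g$ is a nonnegative nondecreasing function on $\{1,\ldots,d^6\}$.

A point $x$ *fits* an outcome if
$$|H(x)-g(c(x))|\le6\varepsilon\,g(c(x)).$$
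We require every $x\in U$ to fit with probability at least $1-q$. The point $x$ is a *surprise* if $H(x)\le g(c(x))/4$.

**LEMMA 4.2 UNINFORMATIVE COMPARISONS YIELD A FORECAST.** Consider a finite distribution of slow pairs in $U$. Suppose that for all $x,y\in U$, at least one of the events "$x$ is clearly above $y$" and "$y$ is clearly above $x$" has probability at most $p$. Then $c$ and $g$ can be chosen so that, with $H=h+\Lambda$, they form a forecast.

Proof: In Appendix A.2. □

A forecast fails to supply a low ladder when much of the rank of the low points comes from surprises. We now bound how often this can happen in succession.

**DEFINITION 4.3 OBSTRUCTIONS**

An *obstruction of depth $T$* is a finite rooted tree with all leaves at depth $T$. Each node carries a nonempty subset of $V$, contained in the set of its parent. An internal node with set $U$ also carries:

- a forecast on $U$, with one child for each outcome;
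- a set $C\subseteq U$ with $\operatorname{rk}C<\operatorname{rk}U-m$.

With probability at least $1/2$, every point of the child's set outside $C$ must be a surprise.

**LEMMA 4.3 OBSTRUCTIONS ARE SHALLOW.** If the ranks of all node sets of an obstruction lie in an interval of length $m/2$, its depth is $\tilde O(d^{3/5})$.

Proof: In Appendix A.3. □

For $0\le j\le4D/m$, put $I_j=[jm/4,\;jm/4+m/2]$. Let $\rho_j(U)$ be the greatest depth of an obstruction whose root set is contained in $U$ and whose node ranks lie in $I_j$. Put $\rho_j(U)=0$ if there is none. Our potential is
$$\Psi(U)=\Phi(U)+K\sum_j\rho_j(U).$$
It is monotone and does not depend on the unknown weights. By Lemma 4.3,
$$\Psi(V)=\tilde O\bigl(d+d^{1/5}d^{1/5}d^{3/5}\bigr)=\tilde O(d).\tag{2}$$

**LEMMA 4.4 IF THE POTENTIAL FALLS SLOWLY, A LOW LADDER CAN BE FOUND.** For each nonempty $U\subseteq V$, a randomized procedure uses $O(d\log^2d)$ comparisons and returns a ladder in $U$ of length at least $\operatorname{rk}U-2m$. Whenever $\lambda>0$ and
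$$B=V_{\le\lambda}\subseteq U,\qquad\Psi(B)>\Psi(U)-K,\tag{3}$$
all its endpoints have height at most $9\Lambda$ with probability at least $1/3$. The procedure is not given $\lambda$.

Proof: If $\operatorname{rk}U\le2m$, return the empty ladder. Otherwise we use the minimax principle [8]. Success depends only on the ordering of $V$ and on the set $U_{\le9\Lambda}$, so there are finitely many cases. It suffices to give a deterministic procedure for each finite distribution of pairs satisfying (3).

Every summand of $\Psi$ is monotone. Hence each such pair is slow, and
$$\rho_j(B)=\rho_j(U)\quad\text{for all }j.\tag{4}$$

As long as some $x,y$ violate the hypothesis of Lemma 4.2, ask whether $h(x)>h(y)$ and condition on the answer. One answer has probability at most $1/2$. By Lemma 4.1, the labels that force this answer have total probability greater than $p$. Each of them gives a conditional answer distribution with relative entropy at least one bit from the unconditional one. The answer therefore has mutual information at least $p$ with the label.

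The label has entropy $O(K\log d)$, so the expected number of questions is $O(K\log d/p)=O(d\log d)$. After ten times this bound, give up and return any longest ladder in $U$. With probability at least $0.9$ we instead reach a forecast. From now on, probabilities refer to that forecast.

Let $C_\tau=\{x\in U:c(x)\le\tau\}$, and take the least $\tau$ with $\operatorname{rk}C_\tau\ge\operatorname{rk}U-m$. We claim that
$$\Pr[g(\tau)>8\Lambda]<1/2.\tag{5}$$
On the event in (5), every $x\in B\setminus C_{\tau-1}$ is a surprise, since $H(x)\le2\Lambda$.

Suppose that this event has probability at least $1/2$. Choose $I_j$ containing $[\operatorname{rk}U-K,\operatorname{rk}U]$. By (4), each outcome's set $B$ contains an obstruction of depth $\rho_j(U)$ with ranks in $I_j$. If that depth is zero, use $B$ itself. Attach these obstructions below a root with set $U$, our forecast, and $C=C_{\tau-1}$. The result has depth $\rho_j(U)+1$. This contradiction proves (5).

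Take a longest ladder in $C_\tau$ and sort its endpoints. Delete the $m$ members whose higher endpoint is highest, and return the rest.

The expected number of members with an endpoint that does not fit is at most $2qD=o(m)$. With probability at least $0.99$ there are at most $m$ of them. When $g(\tau)\le8\Lambda$, every fitting endpoint has height at most $9\Lambda$. If both events hold, the deletion removes every member with a higher endpoint than this. The total success probability is at least $0.9\cdot0.49>1/3$. □

### 4.3. An algorithm for arbitrary real weights

**THEOREM 4.1 SUBQUADRATICALLY MANY COMPARISONS SUFFICE.** For every nonempty $V\subseteq\{0,1\}^d$, there is a randomized algorithm making $\tilde O(d^{9/5})$ comparisons with the following guarantee. For every $w\in\mathbb R^d$, with probability at least $1-1/d$, it outputs the set of all minimizers and a $(2,0)$-accurate order on $V$.

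**Method:** Start with the order having one class, and with $\theta=\Psi(V)$. While $\theta\ge0$, perform the following stage.

1. Let $U$ be the largest prefix with $\Psi(U)\le\theta$. If there is none, skip step 2.
2. Make $\lceil6\log d\rceil$ independent attempts. In each, obtain a ladder $G$ from Lemma 4.4. Starting from the order on $U$ with one class, make $(K+1)\lceil\log D\rceil$ passes using $G$. Extend the result to $V$ by placing $V\setminus U$ afterwards, in its old order.
3. Merge these orders and the old order by Lemma 3.2.
4. Make $\lceil16\log d\rceil+2$ full passes, and decrease $\theta$ by $K$.

At the end, find the minimizers by binary search.

Proof: Let $\lambda_\theta$ be the greatest height $t$ with $\Psi(V_{\le t})\le\theta$, or zero if there is none. We show that the order remains $(2,\lambda_\theta)$-accurate. This holds initially, and gives the required accuracy once $\theta<0$.

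Consider a stage. Let $\lambda$ be the least positive height with $\Psi(V_{\le\lambda})>\theta-K$. If there is none, every order satisfies the next invariant. Otherwise it suffices to reach an error smaller than $\lambda$, because that error rounds down to at most $\lambda_{\theta-K}$.

*Case 1: $\lambda\ge\lambda_\theta/2$.* Merging preserves the old error bound, which is at most $2\lambda$. Step 4 brings it below $\lambda$.

*Case 2: $\lambda<\lambda_\theta/2$.* If $h(y)\le\lambda_\theta/2$, the prefix ending at $y$ lies in $V_{\le\lambda_\theta}$ and has potential at most $\theta$. Thus $U$ contains $V_{\le\lambda_\theta/2}$, and (3) holds. Except with probability $d^{-3}$, some attempt obtains a ladder with
$$\sum_{e\in G}|w\cdot e|\le9D\Lambda\le d^{16}\lambda.$$

In that attempt, each pass halves the error while it exceeds $d^{16}\lambda$, and preserves that bound once it is reached. Round the errors down to heights attained in $U$. Since $\operatorname{rk}U-\operatorname{rk}V_{\le\lambda}<K$, Lemma 2.1(c) shows that the prescribed passes give a $(2,d^{16}\lambda)$-accurate order on $U$.

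The extension to $V$ has the same accuracy. Indeed, if $y\notin U$ then $h(y)>\lambda_\theta/2$. Every new predecessor $x$ of $y$ was also an old predecessor, so $h(x)\le2h(y)$. Merging preserves this accuracy, and step 4 brings the error below $\lambda$.

By (2) there are $\tilde O(d^{4/5})$ stages, so the total failure probability is at most $1/d$. In each stage:

- finding the ladders takes $\tilde O(d)$ comparisons;
- the passes using those ladders take $\tilde O(Km)=\tilde O(d)$;
- merging and the full passes take $\tilde O(d)$.

The total is $\tilde O(d^{9/5})$. □

**COROLLARY 4.1 THE WFF OF ANY NETWORK CAN BE RECOVERED.** For an energy function of any order, with $d$ known products and unknown real weights, $\tilde O(d^{9/5})$ comparisons of complete states determine a WFF that it describes, with probability at least $1-1/d$.

Proof: Project the minimizing states on the visible variables. Take the disjunction of the resulting assignments, as in [1, Theorem 4.2]. □

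## 5. Summary and conclusions

The logical content of a network can be recovered from subquadratically many comparisons of its states, whatever the order of the network and the precision of its weights. With polynomially bounded integer weights, almost linearly many suffice, and the computation reduces to satisfiability. Both bounds apply to every 0/1 linear optimization problem.

The recovered order also answers later questions without further comparisons. Among the states consistent with any new evidence, the first one in the order has height at most twice the least possible.

We have not determined the optimal exponent for real weights. The algorithm of Theorem 4.1 may err, and we give no efficient way to compute its potential. It remains open whether $\tilde O(d)$ comparisons always suffice.

## A. Proofs

### A.1. Proof of lemma: slow pairs have short labels

The first step is a discrete analogue of economic cap covering [9]: a convex body has few essentially different large caps. We use two published facts.

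- For a finite nonempty subset $B$ of an abelian group, $|jB|^{1/j}$ is nonincreasing in $j$ (Plünnecke; see [10]).
- Halfspaces cut out at most $2^{O(d^2)}$ subsets of $\{0,1\}^d$ [11].

**One scale.** Fix $A\subseteq V$ and an integer $k\ge1$. Consider affine functions $f$ with minimum 0 and maximum 1 on $A$, for which $B_f=\{x\in A:f(x)\le d^{-12}\}$ satisfies $\Phi(B_f)\ge\Phi(A)-k$.

To show: these functions fall into $d^{O(k)}$ classes, within each of which any two differ by at most $d^{-6}$ on $A$.

Let $b$ be the sum of the $2r$ endpoints of a longest ladder in $B_f$, chosen as a function of $B_f$. The set $b+(N-2r)B_f$ lies in $NA$. Since $|NB_f|\le(N+1)^d$, its size is at least
$$|NB_f|^{1-2D/N}\ge|NB_f|/2\ge2^{-k-1}|NA|.$$
Random sampling and a union bound give $O(2^kd^2)$ points of $NA$ that meet all these sets. Assign to $f$ one such point $v$ in its set.

Let $X$ consist of the points that occur in some representation of $v$ as a sum of $N$ points of $A$. It depends only on $v$. The sum of $f$ is the same over all representations, and $f\ge0$ on $A$. Hence
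$$0\le f\le Nd^{-12}=d^{-9}\quad\text{on }X.$$
Also $X$ contains the chosen endpoints, so $\operatorname{rk}X\ge\operatorname{rk}A-k$.

Using only $v$, choose $x_0\in X$ and a longest ladder $G$ in $X$. Extend $G$ in $A$ until no extension is possible. This adds vectors $e_1,\ldots,e_j$ with $j\le k$, and every $x\in A$ satisfies $x-x_0\in Z(G,e_1,\ldots,e_j)$.

Classify $f$ by $v$ and by the values of its linear part on the $e_i$, rounded down to multiples of $d^{-8}$. There are $d^{O(k)}$ classes. Within one class, functions differ on $A$ by at most
$$(2D+1)d^{-9}+Dd^{-8}\le d^{-6}.$$

**Several scales.** Let $(h,\lambda)$ be slow in $U$, with $B=V_{\le\lambda}$. Start with $U_0=U$, and write $R_i=\max_{U_i}h$. While $R_i>d^{12}\lambda$, put
$$f_i=h/R_i,\qquad k_i=1+\bigl\lfloor\Phi(U_i)-\Phi((U_i)_{\le d^{-12}R_i})\bigr\rfloor.$$
Record $k_i$ and the class of $f_i$ for the parameters $(U_i,k_i)$. Using a fixed representative $\tilde f_i$ of this class, define
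$$U_{i+1}=\{x\in U_i:\tilde f_i(x)\le d^{-2}/2\}.$$
The complete record is the label. It determines all the sets $U_i$, and
$$B\subseteq(U_i)_{\le R_i/(4d^2)}\subseteq U_{i+1}\subseteq(U_i)_{\le R_i/d^2}.\tag{6}$$

By Lemma 2.1(b), the process stops at an index $t\le K$. Put $U_j=B$ for $j>t$. For $i<t$ we have $U_{i+6}\subseteq(U_i)_{\le d^{-12}R_i}$, so
$$\sum_{i<t}k_i\le t+\sum_{i<t}\bigl(\Phi(U_i)-\Phi(U_{i+6})\bigr)\le7K.$$
There are therefore $d^{O(K)}$ labels.

Suppose that $x$ is clearly above $y$. Take the largest $i\le t$ with $x,y\in U_i$. Since $h(x)>\varepsilon\Lambda=d^{12}\lambda$, we have $i<t$. One of the two points is outside $U_{i+1}$, so (6) gives $h(x)>R_i/(4d^2)$. Consequently
$$f_i(x)-f_i(y)>\frac{\varepsilon h(x)}{2R_i}>\frac1{8d^4}>2d^{-6}.$$
Every function in the class of $f_i$ is thus larger at $x$ than at $y$. □

### A.2. Proof of lemma: uninformative comparisons yield a forecast

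We use the search tree test for near-monotonicity from [12].

Put $\ell(x)=\log_{1+\varepsilon}H(x)$. A sequence of values of $\ell$ that increases by more than one at each step has at most $d^4$ terms. This follows from Lemma 2.1(c), since the height at least doubles every $d^2$ steps.

Orient each pair of distinct points as $x\to y$, in such a way that $\Pr[\ell(x)>\ell(y)+1]\le p$. In a tournament on $k$ vertices, fewer than half have outdegree above $3k/4$, and the same holds for indegree. Some vertex therefore has both degrees at most $3k/4$. By choosing such vertices recursively, any $k\le d^6$ points can be put in a binary tree of depth at most $15\log d$. Left descendants point to their ancestor, and the ancestor points to its right descendants.

List these points from left to right as $z_1,\ldots,z_k$. Call a point *consistent* in an outcome if $\ell(x)\le\ell(y)+1$ for every arc $x\to y$ joining it to an ancestor. Each point is inconsistent with probability at most $15p\log d$. Considering a lowest common ancestor gives
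$$\ell(z_i)\le\ell(z_j)+2\quad\text{if }i\le j\text{ and both points are consistent.}\tag{7}$$

Call $x,y$ *far* if $\Pr[|\ell(x)-\ell(y)|>3]>60p\log d$. Suppose that $k=d^6$ points are pairwise far, and arrange them as above. If adjacent consistent points differ by more than 3, then (7) shows that the later one exceeds every earlier consistent point by more than 1. This happens at most $d^4$ times in an outcome. Taking expectations gives
$$(k-1)\,60p\log d\le d^4+30kp\log d,$$
which is false.

A maximal pairwise far set thus has fewer than $d^6$ points. Arrange it as $z_1,\ldots,z_k$. For each $x\in U$, choose $c(x)$ so that $x$ and $z_{c(x)}$ are not far. Let $g(i)$ be the greatest value of $H(z_j)$ over consistent points with $j\le i$, or zero if there is none.

With probability at least $1-75p\log d=1-q$, the point $z_{c(x)}$ is consistent and $|\ell(x)-\ell(z_{c(x)})|\le3$. By (7), $H(x)$ and $g(c(x))$ are then within a factor $(1+\varepsilon)^5$. Hence $x$ fits. □

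### A.3. Proof of lemma: obstructions are shallow

Put $\beta=m/(32D)$. For large $d$ we have $\beta\ge1/d$ and $\beta\ge256q$.

**Covering a set that often contains surprises.** Fix a forecast on $U$ and a set $A\subseteq U$.

To show: $A$ is covered by subsets $A_0,A_1,\ldots,A_k$, with $k\le d^9$, such that
$$\Pr[A_0\text{ contains a surprise}]\le\beta,\qquad\operatorname{rk}A_i\le\operatorname{rk}A-\frac{\beta}{256q}\quad(i\ge1).\tag{8}$$

If $A$ contains a surprise with probability at most $\beta$, take $A_0=A$. Otherwise take the largest $c_0$ for which $A$ contains a surprise with $c(x)\ge c_0$ with probability greater than $\beta$. Call that probability $\beta'$, and put $A_0=\{x\in A:c(x)>c_0\}$.

Draw a *batch* of $M=\lfloor1/(4q)\rfloor$ independent outcomes. If outcome $j$ has such a surprise, choose one, $x_j$, as a function of that outcome alone. Let $J$ consist of the indices $j$ for which $x_j$ exists and every other chosen $x_i$ fits outcome $j$.

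Fix $x\in A\setminus A_0$. Independence and a union bound give
$$\Pr[j\in J\text{ and }x\text{ fits the whole batch}]\ge\beta'-q-2Mq\beta'\ge\beta/4.$$
The term $q$ accounts for $x$ failing to fit outcome $j$. For each $i\ne j$, one term $q\beta'$ accounts for $x_j$ existing while $x$ fails to fit outcome $i$. The other accounts for $x_i$ existing and failing to fit outcome $j$.

Since $|J|\le M$, with probability at least $\beta/8$ the point $x$ fits the batch and $|J|\ge M\beta/8$. A union bound over at most $2^d$ points shows that $d^3$ batches can serve all $x\in A\setminus A_0$.

For each of these batches with $|J|\ge M\beta/8$, and each $\gamma\le c_0$, form
$$A'=\{x\in A:c(x)=\gamma\text{ and }x\text{ fits the batch}\}.$$
These are the at most $d^9$ remaining sets of the cover.

To bound the rank of $A'$, renumber $J$ as $1,\ldots,r$ in nondecreasing order of $c(x_j)$. We claim that the vectors $e_i=x_{2i}-x_{2i-1}$, for $i\le r/2$, extend any longest ladder $G$ in $A'$.

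Let $(H,g)$ be outcome $2i-1$, let $f$ be the linear part of $H$, and put $\Gamma=g(c(x_{2i-1}))>0$. Since $x_{2i-1}$ is a surprise and $x_{2i}$ fits,
$$f(e_i)\ge(1-6\varepsilon)\Gamma-\Gamma/4\ge\Gamma/2.$$
Each member $e$ of $G$ has $|f(e)|\le12\varepsilon\Gamma$. The earlier points $x_j$ fit, and $g$ is nondecreasing, so
$$\sum_{l<i}|f(e_l)|\le\Gamma+12\varepsilon M\Gamma.$$
Thus $|f|\le2\Gamma$ on $Z(G,e_1,\ldots,e_{i-1})$, whereas $f(32e_i)\ge16\Gamma$. This proves the claim. Finally, $\lfloor r/2\rfloor\ge\beta/(256q)$, which gives (8).

**Counting surprises along a path.** Follow a random path through an obstruction of depth $T\ge1$, drawing each outcome from its node's forecast. Let $Y$ be the greatest number of steps at which a single point of the leaf set is a surprise.

Take a longest ladder in the leaf set. At every ancestor, its length exceeds $\operatorname{rk}C$ by at least $m/2$. At least $m/2$ of its members therefore have an endpoint outside that ancestor's $C$. Averaging over its at most $2D$ endpoints and using Definition 4.3 gives
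$$\mathbb EY\ge\frac{Tm}{8D}=4\beta T.\tag{9}$$

For an upper bound, we describe a point by the few times at which a prediction about it must be revised, as in the expert construction of [13]. Fix a cover (8) for every node and every subset of its set.

Given a point $x$ of the leaf set, start at the root with $A=V$. At step $t$, intersect $A$ with the node's set. While $x\notin A_0$, replace $A$ by a covering set $A_i$ containing $x$, record $(t,i)$, and take the cover of the new $A$. Once $x\in A_0$, proceed to the next step. By (8), the total number of records is at most
$$k_0=\lfloor256qD/\beta\rfloor.$$

There are at most $(Td^9+1)^{k_0}$ record lists. Each list, applied to any path, specifies a set $A_0$ at every step before the outcome is drawn. If an instruction is invalid, use the empty set from then on.

For a fixed list, let $Y'$ count the steps at which its set contains a surprise. By (8), $\mathbb E\,2^{Y'}\le(1+\beta)^T$. On every path, $Y$ is at most the largest of these counts. Jensen's inequality gives
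$$\mathbb EY\le k_0\log(Td^9+1)+2\beta T.\tag{10}$$

Together, (9) and (10) imply $2\beta T\le k_0\log(Td^9+1)$. Therefore
$$T=O\!\left(\frac{qD}{\beta^2}\log d\right)=O\!\left(\frac{qD^3}{m^2}\log d\right)=\tilde O(d^{3/5}).\qquad\square$$
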